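# Sparse, Greedy and Rounded: A (2+ε)-Approximation for k-Medoids on Graphs in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-medoids objective is a standard way to choose representatives of a dataset or sites in a network. The algorithms with the best approximation ratios work with all pairwise distances, while the best ratio we know of in almost linear time is about 6. In this paper we reduce $k$-medoids to a sparse submodular facility location problem that contains only nearest-neighbor benefits, solve its relaxation by repeated greedy, and round the result. For every fixed $\epsilon>0$ we obtain a randomized $(2+\epsilon)$-approximation that uses at most $k$ centers and runs in time $m\,\mathrm{polylog}\,n$. The input is a connected undirected graph with $n$ vertices, $m$ edges and polynomially bounded positive integer lengths, in which every vertex is both a client and a possible center.

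## 1 Introduction

Choosing a few representative items is a basic task in data summarization, clustering and network design. In the $k$-medoids problem we choose $k$ items so that the total distance from all items to their nearest representatives is minimized. This is the case of metric $k$-median in which every item may be a center. For large inputs the distances are often given implicitly by a sparse graph, such as a road network or a nearest neighbor graph.

The problem is NP-hard, and its approximation ratio has been improved many times. Jain and Vazirani obtained 6 [4], local search gives $3+\epsilon$ [5], and Cohen-Addad et al. reached $2+\epsilon$ [6]. Byrka et al. obtained $2+\epsilon$ by iterative rounding [7]. Recent preprints go below 2 [8, 9] and reach $1+2/e+\epsilon$ [10]. These results also allow a restricted set of possible centers.

These algorithms are far from linear time on a sparse graph, where even listing the distances takes quadratic time. Thorup gave a nearly linear time algorithm with ratio $9+o(1)$ [11]. Jiang et al. obtained a ratio of about 6 in time $m^{1+o(1)}$ [12]; see [13] for other recent work on graphs. To the best of our knowledge, no ratio close to 2 was known in almost linear time.

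For the maximization version, submodular facility location (SFL), Wei, Iyer and Bilmes proposed keeping only nearest-neighbor benefits [3]. Lindgren, Wu and Dimakis showed that about $(n/k)\log(n/k)$ neighbors per item preserve a constant fraction of the optimum [1, 2]. Their argument adds a small dominating set of the neighbor graph to an optimal solution, and then returns to $k$ elements by submodularity. This does not carry over to distances. A constant fraction of the benefit gives no relative guarantee on the cost, and removing one center can raise the cost by an unbounded factor.

Inspired by [1], we show that nearest neighbor sparsification nevertheless leads to a $(2+\epsilon)$-approximation of the cost in nearly linear time, including the time to find the neighbors. We measure how many centers the instance can spare. If it can spare about $N$ and no more, then all but $O_\epsilon(N)$ centers can be fixed in advance. When $N$ is large, the spare centers pay for a dominating set, and the remaining problem shrinks to nearly linear size. When $N$ is small, a bounded search suffices.

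Several ingredients come from earlier work. Row sampling was combined with degree truncation for coverage problems in [14]. Our rounding rule and its potential function follow [7]; we prove a version with penalties that uses a constant number of shortest path computations. Stable instances are treated separately in [6], and [15] relates removable centers to well-separated clusters. Sampling in proportion to distance is as in [16]. Facility location programs with explicitly listed entries were solved in nearly linear time in [17]. Our contribution is the reduction that makes the instance sparse while keeping both the budget $k$ and the ratio 2.

## 2 Problem Formulation and Background

We study the following problem.

**$k$-Medoids Problem.** Let $G=(V,E)$ be a connected undirected graph with $n$ vertices, $m$ edges and positive integer edge lengths bounded by a polynomial in $n$. Let $d$ be its shortest path metric. Given $1\le k<n$, return a set $A\subseteq V$ with $|A|\le k$ that minimizes

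$$\mathrm{cost}(A)=\sum_{i\in V} d(i,A). \tag{1}$$

We write $\mathrm{OPT}_k$, or just OPT, for the minimum. We set $d(i,\emptyset)=\infty$ and $x^+=\max(x,0)$. Throughout, $1/\epsilon$ is an integer larger than a suitable absolute constant, and $O(\cdot)$ hides only absolute constants.

For a nonnegative benefit matrix $C$ with columns $V$, the SFL objective is $F(A)=\sum_i\max_{j\in A}C_{ij}$, with $F(\emptyset)=0$. A fractional solution $y$ is a multiset of *tokens* placed on $V$, each worth $1/K$ of a center. Its value is $F(y)=\sum_iF_i(y)$, where

$$F_i(y)=\int_0^\infty\min\Big\{1,\ \tfrac1K\,\big|\{u\in y: C_{iu}\ge\theta\}\big|\Big\}\,d\theta. \tag{2}$$

Thus $F_i(y)$ is $1/K$ times the total benefit of the $K$ best tokens for $i$, or of all tokens if there are fewer. Placing $K$ tokens on each element of $A$ gives the value $F(A)$.

We use two published results.

* **A constant factor solution [11].** There is an absolute integer constant $\alpha$ and a randomized algorithm that, in time $m\,\mathrm{polylog}\,n$, finds at most $k$ centers of cost at most $\alpha\,\mathrm{OPT}$ with probability at least $1/2$. Repetition makes the failure probability polynomially small.
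* **The greedy bound [18].** In a weighted coverage problem, the first $s$ greedy choices cover at least $1-e^{-s/q}$ times the weight covered by any $q$ sets.

Given a collection of sources, Dijkstra's algorithm with $K$ labels per vertex finds the $K$ nearest sources of every vertex. Apart from reading the sources, it takes time $\mathrm{poly}(K)\,m\log n$.

For a set $U$ of at least two centers, a shortest path forest partitions $V$ into *cells* $V_c$, $c\in U$. Each cell contains a shortest path from each of its vertices to $c$. Let $\nu(c)$ be a nearest other member of $U$, and define

$$w_c=|V_c|,\qquad Z_c=\sum_{i\in V_c}d(i,c),\qquad D_c=d(c,\nu(c)),\qquad \rho_c=w_cD_c.$$

All of these can be computed in time $O(m\log n)$. Call $Y\subseteq U$ *independent* if $\nu(Y)\cap Y=\emptyset$. Sending the cell of each $c\in Y$ to $\nu(c)$ shows that

$$\mathrm{cost}(U\setminus Y)\le \mathrm{cost}(U)+\sum_{c\in Y}\rho_c\qquad\text{for independent }Y. \tag{3}$$

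The graph with edges $\{c,\nu(c)\}$ has at most one cycle per component, so it can be 3-colored in linear time. Hence every $\Pi\subseteq U$ has an independent subset of size at least $|\Pi|/3$.

## 3 Using Sparse Benefit Matrices for Clustering

### 3.1 Algorithm and Approximation Guarantee

Suppose that a set $P$ of centers is fixed and that the remaining centers will be found by rounding. Rounding loses a factor of 2, and service by $P$ loses nothing. We therefore measure a completion $Q$ by

$$M(P,Q)=\sum_{i\in V}\min\{d(i,P),\ 2d(i,Q)\}.$$

Minimizing this over $Q$ is an SFL problem with benefits $(d(i,P)-2d(i,j))^+$. If $P$ contains a random dominating set, only the nearest neighbors of $i$ have nonzero benefit. Algorithm 1 is built on this observation. Its steps are specified in the lemmas indicated.

**Algorithm 1** SparseMedoids

```
Input: graph G, budget k, accuracy ε
S ← constant factor solution, padded to k centers;  Z ← cost(S);  record S
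for each power of two N ≤ 2k, repeated O(log n) times:
    U ← S recentered, plus sampled vertices                 ▷ Lemma 3
    if N < N₀:
        record a nearly best k-subset of U                  ▷ Lemma 4
    else for each listed P ⊆ U with |P| ≤ k − N/4:          ▷ Lemma 5
        repeat O(1/ε) times:                                ▷ Lemma 2
            Γ ← random dominating set
            C ← nearest-neighbor benefits of sampled rows
            y ← average of short greedy runs on C
            record P ∪ Γ ∪ Round(y), with a few centers of U restored
return the cheapest recorded set of size at most k
```

**Theorem 1.** *For every $\epsilon>0$ there is a randomized algorithm for the $k$-Medoids Problem of Section 2 that runs in time $2^{\mathrm{poly}(1/\epsilon)}\,m\,\mathrm{polylog}\,n$. It returns at most $k$ centers, and with probability at least $1-1/n$ their cost is at most $(2+\epsilon)\mathrm{OPT}$.*

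The time bound holds for every $k$, and the power of the logarithm does not depend on $\epsilon$. The main step shows that a few spare centers suffice to turn $M$ into a true cost.

**Lemma 2.** *For every integer $H\ge1$ there is $N_0=\mathrm{poly}(H/\epsilon)$ with the following property. Let $N$ be a multiple of 16 with $N_0\le N\le 2n$. We are given $P\subseteq U\subseteq V$, a number $Z>0$ and an integer $q$ such that*

$$\mathrm{cost}(U)\le Z,\qquad |U\setminus P|\le HN,\qquad 0\le q\le HN.$$

*Suppose that some $Q$ with $|Q|\le q$ has $M(P,Q)\le4Z$. Then in time $\mathrm{poly}(H/\epsilon)\,m\log^3n$ we can find, with probability at least $1/2$, a set of at most $|P|+q+N/4$ centers of cost at most $M(P,Q)+2\epsilon Z$.*

The next three lemmas supply the spare centers, or do without them. Assume $k\ge2$. Fix $S$ with $|S|=k$ and $Z=\mathrm{cost}(S)\le\alpha\,\mathrm{OPT}$. Define

$$\sigma=\max\{0\le x\le k-1:\ \mathrm{OPT}_{k-x}\le(1+\epsilon)\mathrm{OPT}\}.$$

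The *correct guess* $N$ is the least power of two greater than $\sigma$. Let $O$ be an optimal solution with $k-\sigma$ centers, so $\mathrm{cost}(O)\le(1+\epsilon)\mathrm{OPT}$. Let $o(i)$ be the center serving $i$ in $O$, and let $e_i=d(i,O)$. Put

$$g=8\alpha N/\epsilon,\qquad h=24g/\epsilon^3.$$

**Lemma 3.** *Let $N$ be the correct guess. In time $\mathrm{poly}(1/\epsilon)\,m\log^2n$ we can compute $U=S'\cup T$ with $|S'|=k$, $|T|\le h/2$ and $\mathrm{cost}(U)\le Z$. With probability at least $1/2$ there is a map $\pi:O\to U$ such that:*

* *(a) $d(o,\pi(o))\le d(o,S')$ for every $o\in O$;*
* *(b) $\displaystyle\sum_{o\in O}\Big(\sum_{i:\,o(i)=o}\big(d(i,\pi(o))-2e_i\big)\Big)^+=O(\epsilon Z)$;*
* *(c) $|U\setminus\pi(O)|\le h$.*

**Lemma 4.** *Given $U$ with $k\le|U|\le k+h$, in time $O((4h/\epsilon)^h\,m\log n)$ we can find a $k$-subset of $U$ whose cost is at most $1+2\epsilon$ times that of the best $k$-subset.*

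**Lemma 5.** *There is an integer $H=O(\epsilon^{-8})$ with the following property. Suppose that the correct guess is $N\ge128$ and that $U$ satisfies Lemma 3. In time $\mathrm{poly}(1/\epsilon)\,m\log n$ we can list $\mathrm{poly}(1/\epsilon)$ sets $P\subseteq U$, each with $|U\setminus P|\le HN$. For one of them there is a set $Q$ with*

$$|P|+|Q|\le k-N/4,\qquad M(P,Q)\le2\,\mathrm{cost}(O)+O(\epsilon Z).$$

Lemma 2 is proved in Section 4, and Lemmas 3–5 in Section 5.

*Proof of Theorem 1.* If $k=1$, a uniformly random vertex has expected cost at most $2\,\mathrm{OPT}$ by the triangle inequality. The best of $O(\epsilon^{-1}\log n)$ samples then suffices.

Let $k\ge2$. Take $H$ from Lemma 5 and $N_0\ge128$ from Lemma 2. Consider a repetition with the correct guess in which Lemma 3 succeeds.

If $N<N_0$, then by (b) the set $\pi(O)\subseteq U$ has at most $k$ elements and cost at most $2\,\mathrm{cost}(O)+O(\epsilon Z)$. Lemma 4 finds $k$ centers of cost $(2+O(\epsilon))\mathrm{OPT}$.

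If $N\ge N_0$, take $P$ and $Q$ from Lemma 5 and set $q=k-|P|-N/4$. Then $|Q|\le q\le|U\setminus P|\le HN$ and $M(P,Q)\le4Z$. Lemma 2 finds at most $k$ centers of cost $(2+O(\epsilon))\mathrm{OPT}$.

Each repetition with the correct guess succeeds with probability at least $1/4$. Rescaling $\epsilon$ gives the stated ratio. The runtime is bounded in Section 3.2. ∎

Applying the theorem to a complete graph gives a bound that is nearly linear in the size of a distance table.

**Corollary 6.** *For fixed $\epsilon>0$, $k$-medoids in any $n$-point metric with polynomially bounded integer distances has a randomized $(2+\epsilon)$-approximation in time $n^2\,\mathrm{polylog}\,n$.*

### 3.2 Runtime

There are $O(\log n)$ guesses, each repeated $O(\log n)$ times. Lemma 4 is used only when $N<N_0$, and then $h=\mathrm{poly}(1/\epsilon)$. Every other step takes time $\mathrm{poly}(1/\epsilon)\,m\log^3n$, whether or not the guess is correct. A recorded set is evaluated by one shortest path computation. Apart from finding $S$, the total is $2^{\mathrm{poly}(1/\epsilon)}\,m\log^5n$.

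For example, on a connected $t$-nearest neighbor graph with its shortest path distances, the runtime is $nt\,\mathrm{polylog}\,n$ for fixed $\epsilon$. The dependence on $\epsilon$ is large, and we make no claim about practical performance.

## 4 Proof of Lemma 2

### 4.1 Solving the Relaxation with Greedy

Let $1/\gamma\ge2$ be an integer and let $K=\gamma^{-3}$. Greedy loses very little during its first few steps. We use this by averaging many short runs.

**Lemma 7.** *Consider a benefit matrix with $\ell$ rows, entries in $[0,1]$ and $z$ nonzero entries. Given an integer $q\ge0$, in time $\mathrm{poly}(1/\gamma)(z+\ell+n)\log n$ we can compute a multiset $y$ of at most $K(q+1/\gamma)$ tokens such that $F(y)\ge F(Q)-3\gamma\ell$ whenever $|Q|\le q$.*

*Proof.* Assume $q\ge1$, as otherwise no tokens are needed. Create an element $(i,\theta)$ for each row $i$ and each $\theta\in\{\gamma,2\gamma,\dots,1\}$. Column $j$ covers it if $C_{ij}\ge\theta$. Let $\chi(e)$ indicate that $Q$ covers the element $e$. Then $\gamma\sum_e\chi(e)\ge F(Q)-\gamma\ell$.

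Run $R=\gamma^{-4}$ rounds, starting with weights $\omega_1(e)=1$. In round $s$, let $A_s$ consist of the first $\lceil\gamma q\rceil$ greedy choices for the weights $\omega_s$. Let $v_s(e)$ be $1/\gamma$ if $A_s$ covers $e$, and 0 otherwise. Obtain $\omega_{s+1}(e)$ by clipping $\omega_s(e)-\gamma^3(v_s(e)-1)$ to $[0,1]$. This is online gradient descent [19].

Fix an element and omit it from the notation. For $\omega\in\{0,1\}$,

$$(\omega_{s+1}-\omega)^2\le(\omega_s-\omega)^2-2\gamma^3(\omega_s-\omega)(v_s-1)+\gamma^4.$$

Summing gives $\sum_s(\omega_s-\omega)(v_s-1)\le\gamma R$. With $\bar v=\frac1R\sum_sv_s$, it follows that

$$\frac1R\sum_s(\omega_sv_s+1-\omega_s)\le\min(1,\bar v)+\gamma. \tag{4}$$

The greedy bound gives $\sum_e\omega_sv_s\ge\frac{1-e^{-\gamma}}{\gamma}\sum_e\omega_s\chi\ge(1-\gamma)\sum_e\omega_s\chi$. Hence $\sum_e(\omega_sv_s+1-\omega_s)\ge(1-\gamma)\sum_e\chi$ in every round.

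Let $y$ have one token for each member of each $A_s$. There are at most $R(\gamma q+1)=K(q+1/\gamma)$ tokens, and at least $K\bar v(e)$ of them cover $e$. By (2) and (4),

$$F(y)\ge\gamma\sum_e\min(1,\bar v(e))\ge(1-\gamma)(F(Q)-\gamma\ell)-\gamma\ell\ge F(Q)-3\gamma\ell.$$

In each round we keep the gains of the columns in a heap. Each of the at most $z/\gamma$ incidences causes at most one update. ∎

### 4.2 Rounding

The rule of [7] opens a random token, deletes every token that has it among its $K$ nearest tokens, and repeats. We run it in batches.

**Lemma 8.** *Given $Kq'$ tokens on $G$, in time $\mathrm{poly}(1/\gamma)(m+q')\log n$ we can compute a random set $A$ with the following properties.*

*(i) For every vertex $i$ and every $p\ge0$,*

$$\mathbb E\min\{p,d(i,A)\}\le(1+\gamma)p-\frac1K\sum_{u}(p-2d(i,u))^+,$$

*where $u$ ranges over the $K$ tokens nearest to $i$, or over all tokens if there are fewer.*

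*(ii) With probability at least $1-\gamma$, we have $|A|\le(1+\gamma)q'+\mathrm{poly}(1/\gamma)$.*

*Proof.* Set $\delta=\gamma^2/(16K^2)$, $\tau=4/(\delta\gamma)$ and $\Delta=4\tau K^2/\gamma$. To *open* a token is to add its vertex to $A$. Perform $\tau$ rounds of the following steps.

1. If fewer than $K$ tokens survive, open and delete all of them, and stop.
2. For each surviving token $u$, let $B_u$ be the set of its $K$ nearest surviving tokens. A token lying in more than $\Delta$ of these sets is a *hub*. Open all hubs.
3. Give each surviving non-hub $v$ one coin, shared by all pairs $(u,v)$ with $v\in B_u$. If $v$ is a hub, give each such pair its own coin. Toss all coins independently, with heads probability $\delta/K$.
4. Open each non-hub whose coin is heads. Delete $u$ if one of its $K$ pairs $(u,v)$ has heads.

Each round needs one shortest path computation with $K$ labels. In step 4, a token is deleted with probability $1-(1-\delta/K)^K\ge\delta(1-\delta)$.

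*Size.* There are at most $K^2q'/\Delta$ hubs per round, and so at most $\gamma q'/4$ in total. Let $f_s$ and $r_s$ count the tokens opened and deleted in step 4 of round $s$. Given the past, $f_s-r_s/(K(1-\delta))$ has nonpositive mean. Its variance is at most $\mathrm{poly}(1/\gamma)q'$, because each token shares coins with at most $K\Delta$ others.

Apply Chebyshev's inequality in each round with failure probability $\gamma/\tau$, and use $\sum_sr_s\le Kq'$. This gives

$$\sum_sf_s\le \frac{q'}{1-\delta}+\mathrm{poly}(1/\gamma)\sqrt{q'}\le\Big(1+\frac{3\gamma}4\Big)q'+\mathrm{poly}(1/\gamma).$$

Step 1 opens fewer than $K$ tokens. This proves (ii).

*Cost.* Fix $i$ and write $d_u=d(i,u)$. At any time let $b=\min\{p,d(i,A)\}$. Let $L$ consist of those of the original $K$ nearest tokens of $i$ that survive and satisfy $2d_u<b$. Define

$$\mu=\frac{|L|}K,\qquad D=\frac1K\sum_{u\in L}d_u,\qquad \Phi=b-\frac1K\sum_{u\in L}(b-2d_u)=(1-\mu)b+2D.$$

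We have $0\le\Phi\le p$. Since $|L|\le K$, decreasing $b$ never increases $\Phi$. In particular step 2 does not increase it, and afterwards $L$ contains no hub. Step 1 does not increase it either, because $\Phi$ is a convex combination of $b$ and the values $2d_u$.

Call a coin *relevant* if it is the coin of a token of $L$, or of a pair $(u,v)$ with $u\in L$. There are at most $2K^2$ relevant coins. If none is heads, $\Phi$ does not increase. Two or more are heads with probability at most $2K^2\delta^2$. All outcomes with exactly one relevant head are equally likely, and we show that the changes in $\Phi$ over these outcomes have a nonpositive sum.

If the head belongs to $v\in L$, the new potential is at most $d_v$. These outcomes contribute at most $K(D-\mu\Phi)$.

Otherwise the head is associated with a token $v\notin L$, which is open after the round. Let $J\subseteq L$ be the set it deletes, and let $b'=\min(b,d_v)$. The new potential is at most

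$$b'-\frac1K\sum_{u\in L\setminus J}(b'-2d_u)\le\Phi+\frac1K\sum_{u\in J}(b'-2d_u).$$

Over all these outcomes, each pair $u\in L$, $v\in B_u\setminus L$ occurs once.

Fix $u\in L$. The set $B_u\setminus L$ has $|L\setminus B_u|+K-|L|$ members. Match $|L\setminus B_u|$ of them with the members of $L\setminus B_u$. If $v$ is matched with $v'$, then $d(u,v)\le d(u,v')\le d_u+d_{v'}$, and so $b'-2d_u\le d_{v'}$. For the other $K-|L|$ members use $b'-2d_u\le b-2d_u$. These outcomes therefore contribute at most $K\big(\mu D+(1-\mu)(\mu b-2D)\big)$.

The total over all one-head outcomes, divided by $K$, is at most

$$D-\mu\Phi+\mu D+(1-\mu)(\mu b-2D)=-(1-\mu)D\le0.$$

Thus $\mathbb E\Phi$ grows by at most $2\tau K^2\delta^2p=\gamma p/2$ over the whole process. A token survives all rounds with probability at most $(1-\delta/2)^\tau\le\gamma/2$. At the end $b\le\Phi+\mu p$, so $\mathbb Eb$ exceeds the initial potential by at most $\gamma p$. This is (i). ∎

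### 4.3 Building the Sparse Matrix

*Proof of Lemma 2.* Put $\Lambda=112Z/N$ and $\gamma=\epsilon/(700H)$. Form the cells of $U$. For $i\in V_c$ define a cap

$$\kappa_i=\begin{cases}d(i,c)&\text{if }c\in P,\\ d(i,c)+\Lambda/w_c&\text{otherwise.}\end{cases}$$

Their sum $\kappa$ is at most $Z+HN\Lambda\le113HZ$. If $\kappa=0$, we return $P$.

*The dominating set.* Let $\Gamma$ consist of $N/16$ independent vertices, each drawn with probability proportional to its degree. Set

$$p_i=\min\{\kappa_i,\ d(i,P\cup\Gamma)\},\qquad C_{ij}=(p_i-2d(i,j))^+.$$

Then

$$\sum_ip_i-F(Q)=\sum_i\min\{p_i,2d(i,Q)\}\le M(P,Q). \tag{5}$$

Order the vertices by distance from $i$. The shortest prefix whose degrees sum to at least $t=96m\ln n/N$, if there is one, misses $\Gamma$ with probability at most $n^{-3}$. The ball $\{j:d(i,j)<p_i\}$ is a prefix that misses $\Gamma$. So with probability at least $1-n^{-2}$, every such ball has total degree less than $t$. A truncated shortest path search then computes all nonzero entries of any row in time $O(t\log n)$. We abandon the attempt if a search exceeds this bound.

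*Sampling rows.* Draw $\ell$ rows independently, choosing $i$ with probability $\kappa_i/\kappa$, and divide each sampled row by its cap. The entries now lie in $[0,1]$. The objective of this matrix, multiplied by $\kappa/\ell$, is an unbiased estimate of $F$.

There are at most $(n+1)^{K(q+1/\gamma)}$ multisets of at most $K(q+1/\gamma)$ tokens, and $Q$ is represented by one of them. By Hoeffding's inequality, a value $\ell=\mathrm{poly}(H/\epsilon)N\log n$ makes all their estimates accurate to within $\gamma\kappa$, with probability at least $1-n^{-2}$.

The sampled matrix has at most $\ell t=\mathrm{poly}(H/\epsilon)\,m\log^2n$ nonzero entries. Lemma 7 applied to it gives tokens $y$ with $F(y)\ge F(Q)-5\gamma\kappa$.

*Rounding.* Apply Lemma 8 to $y$ to get $A$, and let $W=\sum_i\min\{p_i,d(i,A)\}$. By (5),

$$\mathbb EW\le\sum_ip_i-F(y)+\gamma\kappa\le M(P,Q)+6\gamma\kappa\le M(P,Q)+\epsilon Z.$$

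Since $M(P,Q)\le4Z$, Markov's inequality gives $W\le M(P,Q)+2\epsilon Z\le6Z$ with probability at least $\epsilon/6$. Except with probability $\gamma\le\epsilon/12$, we also have

$$|A|\le q+\gamma HN+\mathrm{poly}(1/\gamma)\le q+N/8,$$

provided that $N_0$ is a large enough polynomial in $H/\epsilon$. Assume that both events hold.

*Removing the caps.* Let $A'=P\cup\Gamma\cup A$, so that $W=\sum_i\min\{\kappa_i,d(i,A')\}$. Add to $A'$ every $c\in U\setminus P$ with $w_c\,d(c,A')>\Lambda$. Every vertex $i$ now has a center within distance $\kappa_i$, so the cost is at most $W$.

If $c$ was added, each $i\in V_c$ contributes at least $\Lambda/w_c-d(i,c)$ to $W$. The cell therefore contributes at least $\Lambda-Z_c$. Hence at most $(W+Z)/\Lambda\le N/16$ centers were added, and the final size is at most $|P|+q+N/4$.

One attempt succeeds with probability at least $\epsilon/24$. We make $O(1/\epsilon)$ attempts and keep the cheapest result of the allowed size. ∎

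## 5 Proofs of Lemmas 3–5

### 5.1 Proof of Lemma 3

We first show that

$$\text{every set }B\text{ with }\mathrm{cost}(B)\le4Z\text{ has }|B|>k-g. \tag{6}$$

Suppose not, and take an optimal solution $O^*$ with $k$ centers. For each member of $B$, protect a nearest member of $O^*$. At least $g$ centers are unprotected. Delete $N$ of them uniformly at random.

A vertex $i$ loses its center with probability at most $N/g$, and it has a protected center within distance $d(i,O^*)+2d(i,B)$. The expected cost is therefore at most $\mathrm{OPT}+8NZ/g\le(1+\epsilon)\mathrm{OPT}$. This contradicts $N>\sigma$.

*Construction.* Form the cells of $S$. In each cell $V_c$, take as candidates $c$ and $\lceil12\epsilon^{-1}\ln n\rceil$ uniformly random vertices of the cell. Let $d_c$ be the distance in $G[V_c]$, and let $c'$ be the candidate $u$ that minimizes $\sum_{i\in V_c}d_c(i,u)$. The set $S'=\{c':c\in S\}$ has $k$ elements and cost at most $Z$. The cells are disjoint, so this takes time $O(\epsilon^{-1}m\log^2n)$.

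Let $T$ consist of $h/2$ independent vertices, choosing $i$ with probability proportional to $d(i,S')$.

*Most centers of $O$ are pure.* Call $c\in S$ *isolated* if

$$\sum_{i\in V_c}(d(i,c)+e_i)\le\epsilon w_cD_c. \tag{7}$$

Fewer than $3g$ centers have $\rho_c\le Z/g$. Otherwise we could delete $g$ independent ones, and (3) would contradict (6). The left sides of (7) sum to at most $3Z$, so at most $3g+3g/\epsilon\le6g/\epsilon$ centers are not isolated.

An isolated center satisfies $d(c,O)\le\epsilon D_c$. Call $o\in O$ *pure* if, for some isolated $c$, it is the only member of $O$ in the open ball of radius $D_c/2$ around $c$. These balls are disjoint, there are at least $k-6g/\epsilon$ of them, and each meets $O$. Since $|O|\le k$, at most $6g/\epsilon$ of them contain two or more members of $O$. So at most $12g/\epsilon$ members of $O$ are impure.

*Pure centers.* Let $o$ be pure with isolated center $c$. Write $D=D_c$ and set $\pi(o)=c'$. Since $c$ is a candidate, $w_c\,d(c,c')\le2Z_c$, and so $d(c,c')\le2\epsilon D$. Hence $d(o,c')\le3\epsilon D$. Every vertex outside $V_c$ is at least $D/2$ from $c$, which proves (a) for $o$.

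Let the *core* $I$ be the set of vertices within $D/8$ of $c$. They lie in $V_c$ and are served by $o$. Shortest paths between them stay in $V_c$, so $d_c=d$ on $I$. By (7), $|I|\ge w_c/2$, and the mean $\bar e$ of $e_i$ over $I$ is at most $2\epsilon D$.

At least an $\epsilon/2$ fraction of the vertices $u\in I$ have $e_u\le(1+\epsilon)\bar e$. With probability at least $1-n^{-2}$, such a vertex $u$ is a candidate for every pure center. It satisfies $d(u,c)\le4\epsilon D$. For $i\in V_c\setminus I$ we then have

$$d_c(i,u)\le(1+32\epsilon)d(i,c),\qquad d_c(i,c')\ge(1-16\epsilon)d(i,c).$$

Comparing $c'$ with $u$ gives

$$\sum_{i\in I}d(i,c')\le\sum_{i\in I}d(i,u)+48\epsilon Z_c\le(2+\epsilon)\sum_{i\in I}e_i+48\epsilon Z_c.$$

A vertex $i\notin I$ served by $o$ has $e_i\ge D/8-\epsilon D$, so $d(i,c')\le e_i+3\epsilon D\le2e_i$. The pure centers thus contribute $O(\epsilon Z)$ to (b).

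*Impure centers.* For impure $o$, let $\pi(o)$ be a nearest member of $U$, so (a) holds. Let $o$ serve $w$ vertices at mean distance $\bar e$, and put

$$x=w\big(d(o,S')-(1+\epsilon)\bar e\big)^+.$$

Call a vertex $i$ served by $o$ *near* if $e_i\le(1+\epsilon)\bar e$. The triangle inequality gives

$$\sum_{i:\,o(i)=o}d(i,\pi(o))\le(2+\epsilon)w\bar e+x\cdot\mathbf 1[T\text{ contains no near vertex}].$$

There are at least $\epsilon w/2$ near vertices, and each has $d(i,S')\ge x/w$. Given $S'$, the expectation of the last term is therefore at most

$$x\exp\big(-h\epsilon x/(4Z)\big)\le 2Z/(\epsilon h).$$

Summed over the impure centers, this is at most $\epsilon Z$. By Markov's inequality these terms total at most $4\epsilon Z$ with probability at least $3/4$. So (b) holds with overall probability at least $1/2$.

Finally, (b) implies $\mathrm{cost}(\pi(O))\le4Z$. By (6), $|U\setminus\pi(O)|\le h/2+g\le h$, which is (c). ∎

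### 5.2 Proof of Lemma 4

We search over subsets $U'\subseteq U$, starting from $U$. Let $x=|U'|-k$. If $x=0$, record $U'$.

Otherwise form the cells of $U'$. Let $\Pi$ consist of the $3h$ centers with the smallest $\rho_c$, or of all centers if there are fewer. The *candidates* are the members of $\Pi$ and the centers with $Z_c>\epsilon\,\mathrm{cost}(U')/h$. There are at most $4h/\epsilon$ of them. Recurse on $U'\setminus\{c\}$ for every candidate $c$. If $|\Pi|=3h$, also record $U'\setminus Y$ for one independent $Y\subseteq\Pi$ of size $x$. The depth is at most $h$, which gives the runtime.

Let $W$ be a best $k$-subset. Follow the search by deleting candidates outside $W$ for as long as possible. If we reach $W$, we are done. Otherwise we reach a set $U'\supsetneq W$ such that $U'\setminus W$ contains no candidate, and then $|\Pi|=3h$.

Let $\lambda=\max_{c\in\Pi}\rho_c$. For $c\in U'\setminus W$ and $i\in V_c$ we have $d(i,W)\ge D_c-d(i,c)$. Hence

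$$\mathrm{cost}(W)\ge\mathrm{cost}(U')+\sum_{c\in U'\setminus W}(\rho_c-2Z_c)\ge(1-2\epsilon)\mathrm{cost}(U')+x\lambda.$$

By (3), the set recorded at $U'$ costs at most $\mathrm{cost}(U')+x\lambda$. Since $\mathrm{cost}(U')\le\mathrm{cost}(W)$, this is at most $(1+2\epsilon)\mathrm{cost}(W)$. ∎

### 5.3 Proof of Lemma 5

We fix the centers of $U$ that have cheap cells and are expensive to delete. Some of them may be unnecessary, and we recover their share of the budget by deleting other centers. The factor 2 in $M$ pays for the exchange.

*The list.* Form the cells of $U$, and put $\beta=256h/N$. Let $\Pi$ consist of the $3\beta h$ centers with the smallest $\rho_c$, or of all centers if there are fewer. Define

$$P_0=\{c\in U\setminus(\Pi\cup T):\ Z_c\le\epsilon Z/h\}\subseteq S'.$$

Then $|U\setminus P_0|\le3\beta h+h/2+h/\epsilon\le HN$ for some $H=O(\epsilon^{-8})$. We list $P_0$.

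If $P_0\neq\emptyset$, take an independent subset of $\Pi$ of size $\beta h$, and order it so that centers with the same $\nu(c)$ are consecutive. For each positive multiple $t\le h$ of $N/16$, consider the first $\beta$ consecutive blocks of length $t$. For each block $Y$, list $P=P_0\cup\nu(Y)$. Note that $P\cap Y=\emptyset$.

For the analysis let $X=U\setminus\pi(O)$, so $|X|\le h$. Let $t$ be $|X\cap P_0|$ rounded down to a multiple of $N/16$. Let $Y$ be a uniformly random one of the $\beta$ blocks of length $t$, with $Y=\emptyset$ if $t=0$. Define

$$Q=\{o\in O:\ \pi(o)\notin P\cup Y\}.$$

*Size.* Each member of $(P\cup Y)\setminus X$ is the image of a center of $O\setminus Q$. Also $|O|\le k-N/2$, because $\sigma\ge N/2$. Therefore

$$|P|+|Q|\le|O|-t+|X\cap(P\cup Y)|\le k-\frac N2+\frac N{16}+|X\cap(Y\cup\nu(Y))|.$$

We have $\mathbb E|X\cap Y|\le h/\beta$. Equal values of $\nu$ are consecutive, so the sum of $|X\cap\nu(Y)|$ over the blocks is at most $h+\beta$. The last term in the display thus has expectation at most $1+2h/\beta=1+N/128$. With probability at least $2/3$ it is at most $3+3N/128\le N/16$. In that case $|P|+|Q|\le k-N/4$.

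*Cost.* Write $M_i$ for the term of $i$ in $M(P,Q)$, and let

$$a_i=d(i,U),\qquad r_i=d(i,\pi(o(i))),\qquad b_i=\begin{cases}2e_i&\text{if }o(i)\in Q,\\ r_i&\text{otherwise.}\end{cases}$$

By Lemma 3(b), $\sum_ib_i\le2\,\mathrm{cost}(O)+O(\epsilon Z)$ for every choice of $Y$, and $\sum_ir_i\le4Z$. We place each vertex $i$ in the first of four cases that applies.

1. *$i\in V_c$ with $c\in X\cap P_0$.* Here $M_i\le a_i$. Since $\pi(o(i))\ne c$, we have $D_c\le a_i+r_i$. Since $c\in S'$, Lemma 3(a) gives $r_i\le e_i+d(o(i),c)\le2e_i+a_i$. So $D_c\le b_i+2a_i$, and $M_i\le b_i-D_c+3a_i$.
2. *$i\in V_c$ with $c\in Y$.* Since $\nu(c)\in P$, we have $M_i\le a_i+D_c$.
3. *$c=\pi(o(i))\in Y$.* Now $i\notin V_c$, so $D_c\le r_i+a_i\le2r_i$. Hence $M_i\le r_i+D_c\le3r_i$.
4. *Otherwise* $\pi(o(i))\in P$ or $o(i)\in Q$, and $M_i\le b_i$.

Summing over $i$,

$$M(P,Q)\le\sum_ib_i+\Big(\sum_{c\in Y}\rho_c-\sum_{c\in X\cap P_0}\rho_c\Big)+3\sum_{c\in X\cap P_0}Z_c+\Big(\sum_{c\in Y}Z_c+3\sum_{i:\,\pi(o(i))\in Y}r_i\Big).$$

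The first bracket is nonpositive, because $|Y|\le|X\cap P_0|$, the set $Y$ lies in $\Pi$, and $P_0$ is disjoint from $\Pi$. The next term is at most $3\epsilon Z$ by the definition of $P_0$. The last bracket has expectation at most $13Z/\beta$, so it is $O(\epsilon Z)$ with probability at least $2/3$. Some listed set therefore satisfies both the size bound and the cost bound. ∎
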